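\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Variance-Optimal Quantum Convex Optimization with\\ Polylogarithmic Dependence on the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm that minimizes a convex function on $\RR^d$ from stochastic gradients of variance $\sigma^2$. If a minimizer has norm at most $R$, the algorithm finds an $\eps$-optimal point with $\Ot(\sqrt d\,\sigma R/\eps+d^{5/2})$ queries. No smoothness is assumed, and the Lipschitz constant enters only through logarithms. The best earlier bound of this kind has leading term $d\sigma R/\eps$. Ours matches the known lower bound, up to logarithmic factors, once $\sigma R/\eps\ge d^2$. The algorithm first rounds a sublevel set with inexpensive noisy cuts. It then replaces the objective by a weighted sum of its dilations, whose gradients are bounded in terms of its values however steep the objective is. This sum is minimized by a heavy ball method that adds up gradients in quantum registers before measuring them. As a consequence, we obtain a rate for strongly convex objectives in which the condition number appears only in logarithms.
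\end{abstract}

\section{Introduction}\label{sec:intro}

The objective of a learning problem can be far steeper than its gradients are noisy. An exact penalty for a constraint, or a stiff regularizer, may raise the Lipschitz constant $G$ by many orders of magnitude and leave the variance $\sigma^2$ of the stochastic gradients unchanged. In the absence of noise, cutting plane methods pay only a logarithm for such steepness. One would like a stochastic method that keeps this property and has the optimal dependence on the noise.

We study this question for quantum algorithms, in the oracle model of Sidford and Zhang \cite{SZ}. Let the objective be convex on $\RR^d$ with a minimizer of norm at most $R$, let $\eps$ be the target accuracy, and put
\[
S=\sigma R/\eps .
\]
Classical algorithms need $\Omega(S^2)$ samples \cite{NY}. A quantum algorithm can estimate one gradient to accuracy $\eps/R$ with $\Ot(\sqrt d\,S)$ queries \cite{CHJ}, and for $S\gtrsim\sqrt d$ optimization needs $\Omega(\sqrt d\,S)$ queries \cite{SZ}. The question is whether the whole minimization can be done for the cost of this one estimate.

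Sidford and Zhang proved the upper bounds $\Ot(d^{5/8}((G+\sigma)R/\eps)^{3/2})$ and $\Ot(d^{3/2}(G+\sigma)R/\eps)$, and posed the dependence on the dimension as an open problem. Marsden, O'Carroll, Sidford and Zhang \cite[Problem 2]{MOSZ} formulated the bounded variance problem that we consider, in which $\sigma$ is separated from $G$. For $S\ge1$ they solved it with $\Ot(dS)$ queries, with $G$ inside the logarithms. This is the closest earlier result, and it leaves a gap of $\sqrt d$ however small $\eps$ is. Later work treats heavy-tailed noise \cite{Luo} and lower bounds for noiseless oracles \cite{Aug,Childs}.

The algorithms of \cite{SZ,MOSZ} estimate every gradient separately. The cost of a quantum estimate is inversely proportional to its error, while independent errors average out only at a square root rate. Hence $T$ iterations lose a factor $\sqrt T$ against a single estimate. For a cutting plane method $T$ is about $d$, which accounts for the gap.

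\smallskip
\textbf{Contributions:} We show that
\begin{equation}\label{eq:rate}
\Ot\big(\sqrt d\,S+d^{3/2}\sqrt S+d^2\big)\ \le\ \Ot\big(\sqrt d\,S+d^{5/2}\big)
\end{equation}
queries suffice, again with $G$ inside the logarithms (Theorem \ref{thm:main}). Up to logarithmic factors, this improves on \cite{MOSZ} for $S>d$, and it determines the query complexity of the bounded variance problem for $S\ge d^2$ and all $G\ge\sigma$. We do not determine the complexity for smaller $S$, and we count only queries.

The dependence on $G$ is removed by a radial smoothing. We add up logarithmically many dilations of the objective about an interior point of a sublevel set, with geometrically decreasing weights. By convexity, the gradient of each term is bounded by the value of the next one. The sum therefore has small gradients wherever it has small values, and one query gives an exactly unbiased estimate of its gradient. Radial transformations have been used to dispense with Lipschitz assumptions in deterministic optimization \cite{Renegar,Grimmer}. They rely on a line search, which our smoothing avoids. The interior point and a suitable norm come from shallow cuts \cite{GLS} at an accuracy much coarser than $\eps$. As in \cite{MOSZ}, these cuts need an accurate gradient only along one or two directions.

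The smoothed objective calls for a method that avoids the factor $\sqrt T$ and whose iterates all stay in a sublevel set. We construct one with a momentum variable for every dyadic interval of iterations. Its noise has the structure of the binary tree mechanism \cite{DNPR,CSS}, which has been applied to gradients in private learning \cite{Kairouz}. Sums of several momenta appear in \cite{Lucas}, momentum resampling in \cite{Duane}, and Hamiltonian methods for smooth convex minimization in \cite{Wang}. Our analysis uses a change of variables of the kind behind Jarzynski's equality \cite{Jarzynski}.

The quantum part of the argument is confined to one simulation theorem. Its proof combines the Fourier readout of \cite{Jordan,CHJ}, the complex phases of Kothari and O'Donnell \cite{KO}, and the catalyst technique of Belovs, Jeffery and Yolcu \cite{BY,BJY}.

\section{Preliminaries}\label{sec:prelim}

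We consider the problem $\min_{x\in\RR^d}f(x)$ and denote the optimal value by $f^*$. A point $x$ is $\eps$-optimal if $f(x)\le f^*+\eps$. Norms are Euclidean or spectral, $B(x,r)$ is a closed ball, and all maps are Borel.

\begin{asmp}[Bounded variance]\label{asmp}
The function $f$ is convex and $G$-Lipschitz, and has a minimizer $x^*\in B(0,R)$. For every $x$ there is a random vector $g(x)$ whose mean, written $\nabla f(x)$, is a subgradient of $f$ at $x$, and
\[
\EE\norm{g(x)-\nabla f(x)}^2\le\sigma^2 .
\]
The numbers $G$, $R$ and $\sigma$ are known.
\end{asmp}

For other convex functions, too, $\nabla$ denotes a fixed choice of subgradient. The notation $\Ot$ hides fixed powers of $\log(2+d+(G+\sigma)R/\eps)$.

Quantum access to $g$ is given by unitaries $O_x$, which act on a gradient register and a garbage register. Measuring the gradient register of $O_x|0\rangle$ yields a sample of $g(x)$. A query applies $O_x$ or $O_x^\dagger$ in superposition, where $x$ is a function of the contents of the other registers. As in \cite{SZ,MOSZ}, registers may hold real numbers. Operations that do not depend on the oracle are not counted.

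\section{Quantum Gradient Accumulators}\label{sec:acc}

We design our algorithms in a classical model in which exact gradients are added to hidden registers, and noise appears only when a register is read.

An \emph{estimator} is a random vector $X=B_i\,g(x_i)+a_i$. Here $i$ is uniform on a fixed finite set, and the points $x_i$, the $d\times d$ matrices $B_i$ and the vectors $a_i$ are chosen by the algorithm. In $\EE X$ and $\EE\norm X^2$, the expectation is over $i$ and $g$ only.

\begin{defn}[Accumulator algorithm]\label{def:acc}
An accumulator algorithm has finitely many accumulators, each holding a hidden vector in $\RR^d$ that is initially zero. It follows a fixed finite schedule of two kinds of operations.
\begin{itemize}
\item \emph{Deposit.} The algorithm chooses an estimator $X$ and real coefficients $c=(c_k)$, indexed by the unread accumulators. The vector $c_k\,\EE X$ is added to accumulator $k$. The \emph{price} of the deposit is $\norm c\,(1+\EE\norm X^2)$.
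\item \emph{Read.} The algorithm receives the content of one accumulator plus an independent $N(0,I_d)$ vector. Every accumulator is read once.
\end{itemize}
The choices and the output are functions of a random seed and of the earlier readings.
\end{defn}

The algorithm is not told the prices. It can stop early by setting all remaining coefficients to zero. The next theorem converts price into queries, and is proved in Appendix \ref{app:sim}.

\begin{thm}\label{thm:sim}
For every accumulator algorithm and every $W\ge1$, there is a quantum algorithm with $O(W)$ queries such that the following holds for every oracle and every set $\mathcal G$ of outputs. If, with probability at least $9/10$, the accumulator algorithm has total price at most $W$ and output in $\mathcal G$, then the output of the quantum algorithm is in $\mathcal G$ with probability at least $2/3$.
\end{thm}

The number of deposits does not enter the bound, so a deposit may cost much less than one query. Moreover, second moments matter only at the points visited by successful runs. As a first use of the model, we estimate a single gradient with Gaussian error, at a price governed by the variance. This plays the role of the isotropic estimator in \cite{MOSZ}.

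\begin{lem}\label{lem:gauss}
Given $x$ and $b>0$, an accumulator algorithm can obtain $\nabla f(x)+b\zeta$, where $\zeta\sim N(0,I_d)$ is independent of the past, at expected price $O(\sigma/b+\sqrt d\,\log(2+G/b))$.
\end{lem}

\begin{proof}
Let $b_k=2^kb$, $\lambda_k^2=\sigma^2+4db_k^2$, $k_0=\lceil\log_2(1+G/b)\rceil$ and $a_{k_0+1}=0$. For $k=k_0,\dots,0$, deposit $X=(g(x)-a_{k+1})/\lambda_k$ in a new accumulator with coefficient $\lambda_k/b_k$, and read it. Let $a_k$ be $a_{k+1}$ plus $b_k$ times the reading. Then $a_k=\nabla f(x)+b_k\zeta_k$ with a fresh standard Gaussian $\zeta_k$. The mean square of $a_{k+1}-\nabla f(x)$ is at most $4db_k^2$, so step $k$ has expected price at most $2\lambda_k/b_k\le2\sigma/b_k+4\sqrt d$. We sum over $k$ and return $a_0$.
\end{proof}

\section{Heavy Ball Algorithm with Accumulated Gradients}\label{sec:hb}

We now describe a procedure, called a \emph{stage}, that reduces the error in a convex $\Gamma$-Lipschitz function $U$ by a constant factor. Its inputs are a point $z$, an error bound $\Delta>0$ and a distance bound $D>0$. Put $c_0=10^{-5}$ and $\Lambda=1+\Gamma D/\Delta$. Choose a positive integer $J$ and the other parameters so that
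\begin{equation}\label{eq:params}
T=2^J\ge\frac{2(J+1)\Lambda^2}{c_0},\qquad
\alpha=\frac{D}{T\sqrt\Delta},\qquad
\theta=\frac{c_0\Delta}{dJ^5},\qquad
\rho=\frac{c_0D}{\Lambda}.
\end{equation}
The dyadic intervals of $\{1,\dots,T\}$ form a binary tree, with $2^j$ intervals at depth $j=0,\dots,J$. We write $j(I)$ for the depth of $I$. Every interval $I$ carries a momentum with initial value $p_I^0=\xi_I\sim N(0,\theta I_d)$. The initial point $y_0$ is uniform in $B(z,\rho)$, and all these variables are independent. For $t=1,\dots,T$, the update is
\begin{equation}\label{eq:update}
V_t=\sum_{I\ni t}p_I^{t-1},\qquad
y_t=y_{t-1}+\alpha V_t,\qquad
p_I^t=p_I^{t-1}-\alpha\nabla U(y_t)\,\mathbf 1\{t\in I\}.
\end{equation}
The stage returns
\[
z^+=\frac1{1401}\Big(\frac1T\sum_{t=1}^Ty_t+1400\,y_T\Big).
\]
The individual momenta are never needed to compute the iterates, and this makes the stage inexpensive.

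\begin{prop}\label{prop:price}
Suppose that for every $y$ we have an estimator $X(y)$ with mean $\nabla U(y)$, and let $\lambda>0$. A stage can be run as an accumulator algorithm. Its price is $O(\sqrt d\,J^4\lambda D/\Delta)$ on every run in which $\EE\norm{X(y_t)}^2\le\lambda^2$ for all $t$.
\end{prop}

\begin{proof}
Let $P_I=\alpha\sum_{t\in I}\nabla U(y_t)$. Put $Q_I=P_{I'}$ if $I$ is a right child with left sibling $I'$, and $Q_I=0$ otherwise. For $t\in I$, the steps of $I$ before $t$ are partitioned by the left siblings of those right children below $I$ that contain $t$. Therefore
\begin{equation}\label{eq:tree}
\alpha\sum_{s<t}\nabla U(y_s)=\sum_{I\ni t}Q_I,\qquad
V_t=\sum_{I\ni t}\big(\xi_I-j(I)\,Q_I\big),
\end{equation}
where the factor $j(I)$ counts the proper ancestors of $I$.

We use one accumulator for each $I$ and read it just before the first step of $I$. At step $t$ we deposit $X(y_t)/\lambda$, with coefficient $-\lambda\alpha j(I)/\sqrt\theta$ for every right child $I$ whose left sibling contains $t$. Identifying the reading noise with $\xi_I/\sqrt\theta$, the reading of $I$ is $(\xi_I-j(I)Q_I)/\sqrt\theta$. By \eqref{eq:tree}, the readings determine the iterates. Each deposit involves at most one interval per depth, so its price is at most $2\lambda\alpha J^{3/2}/\sqrt\theta$. Multiplying by $T$ and using \eqref{eq:params} gives the claim.
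\end{proof}

\subsection{Analysis of one stage}

We first outline the argument. The update \eqref{eq:update} preserves volume, and it hardly increases the energy $U(y)+\frac12\sum_I\norm{p_I}^2$. A map that preserves volume is unlikely to make Gaussian momenta much shorter in total, unless it spreads out the position $y$. The position has only $d$ coordinates and a bounded range. Thus the $2T-1$ noise vectors together can raise $U$ by only about $\theta dJ$. In the same way, the gradient sums $P_I$ can be large only if $U$ has decreased. If they are small, convexity shows that the average iterate is good. The details are in Appendix \ref{app:stage}.

\begin{prop}\label{prop:stage}
Let $w$ satisfy $\norm{z-w}\le D$ and $U(z)-U(w)\le\Delta$. With probability at least $1-2^{-J}$,
\[
\max_{1\le t\le T}U(y_t)\le U(z)+\Delta
\qquad\text{and}\qquad
U(z^+)-U(w)\le\Big(1-\frac1{2000}\Big)\Delta .
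\]
\end{prop}

\begin{rem}\label{rem:direct}
If stages are applied to $f$ itself, then $\lambda$ has order $G+\sigma$, and a stage with $\Delta\approx\eps$ has price $\Ot(\sqrt d\,(G+\sigma)R/\eps)$. This is linear in $G$ and can be far larger than the bound of \cite{MOSZ}. However, the global constant $\Gamma$ affects the price only through $J$, and $\lambda$ has to bound the estimator only on a sublevel set. The next section relies on both facts.
\end{rem}

\section{Algorithms for Steep Objectives}\label{sec:steep}

The gradient of $f$ can have norm $G$ even at $\eps$-optimal points, so staying in a sublevel set does not help by itself. We change both the coordinates and the objective. Throughout this section, $\ell\ge\eps$ and
\[
r=\frac1{200\,d^{3/2}}.
\]

\begin{defn}[Rounding]\label{def:round}
A point $x_c\in B(0,2R)$ and a symmetric positive definite matrix $A$ form an $\ell$-rounding if
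\[
\norm A\le5R,\qquad \norm{A^{-1}(x^*-x_c)}\le1,\qquad
f(x_c+Ay)\le f^*+\ell\ \text{ for all }y\in B(0,r).
\]
\end{defn}

\subsection{Radial smoothing}

Given an $\ell$-rounding, let $\varphi(y)=f(x_c+Ay)-f^*$, and define
\begin{equation}\label{eq:F}
F(y)=\sum_{i=0}^H2^{-i}\varphi\big((1+i\kappa)y\big),\qquad
H=\Big\lceil\log_2\Big(2+\frac{5GR}\eps\Big)\Big\rceil,\qquad
\kappa=\frac\eps{4H\ell}.
\end{equation}
The function $F$ is convex and $13GR$-Lipschitz, since $H\kappa\le1/4$. With $i$ uniform on $\{0,\dots,H\}$, the estimator
\[
X_F(y)=(H+1)\,2^{-i}(1+i\kappa)\,A\,g\big(x_c+(1+i\kappa)Ay\big)
\]
has a subgradient of $F$ at $y$ as its mean. It does not involve the unknown $f^*$.

\begin{prop}\label{prop:radial}
We have $F\ge\varphi\ge0$ and $F(0)\le2\ell$, and there is a point $w\in B(0,1)$ with $F(w)\le\eps/2$. Moreover, for all $y$,
\begin{equation}\label{eq:selfbound}
\big(\EE\norm{X_F(y)}^2\big)^{1/2}\le2(H+1)\Big[5R\sigma+\frac\ell r\Big(1+\frac{16H\,F(y)}\eps\Big)\Big].
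\end{equation}
\end{prop}

\begin{proof}
The first two claims follow from $\varphi\ge0$ and $\varphi(0)\le\ell$. Let $y^*=A^{-1}(x^*-x_c)$ and $w=y^*/(1+H\kappa)$. Each point $(1+i\kappa)w$ equals $sy^*$ for some $s\in[1-H\kappa,1]$. By convexity $\varphi(sy^*)\le H\kappa\ell=\eps/4$, and so $F(w)\le\eps/2$.

Now fix $y$, and put $y_i=(1+i\kappa)y$ and $g_i=A\nabla f(x_c+Ay_i)$. For $i<H$, the subgradient inequality gives
\[
\kappa\ip{g_i}{y}=\ip{g_i}{y_{i+1}-y_i}\le\varphi(y_{i+1})\le2^{i+1}F(y).
\]
Hence $\ip{g_i}{y_i}\le2^{i+2}F(y)/\kappa$. For $u\in B(0,r)$, the same inequality gives $\ip{g_i}{u-y_i}\le\varphi(u)\le\ell$. Maximizing over $u$ yields $r\norm{g_i}\le\ell+\ip{g_i}{y_i}$. Together,
\[
2^{-i}\norm{g_i}\le\frac{\ell+4F(y)/\kappa}r=\frac\ell r\Big(1+\frac{16H\,F(y)}\eps\Big).
\]
This also holds for $i=H$, because $2^{-H}\cdot5GR\le\eps\le\ell/r$. Finally, $1+i\kappa\le2$ and $Ag(\cdot)$ has variance at most $(5R\sigma)^2$, which proves \eqref{eq:selfbound}.
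\end{proof}

The constant $G$ occurs in \eqref{eq:selfbound} only through $H$. Its place is taken by $\ell/r$, which we control through the rounding.

\subsection{Rounding with noisy cuts}

We obtain a rounding from two runs of the center of gravity method, with the gradient estimates of Lemma \ref{lem:gauss}. The first run finds a point $\hat x$ with error $O(\ell)$. The second run queries midpoints between $\hat x$ and random points near the current centroid. Each query either gives a valid cut or shows that the midpoint has error at most $\ell$. Appendix \ref{app:round} contains the algorithm and the proof of the following result.

\begin{prop}\label{prop:round}
For $\ell\ge\eps$ and $p\in(0,1/2)$, an accumulator algorithm finds an $\ell$-rounding with probability at least $1-p$, at expected price $\Ot(d\sigma R/\ell+d^{3/2})$. Here $\Ot$ also hides powers of $\log(1/p)$.
\end{prop}

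\subsection{Multi-stage algorithm}

A larger $\ell$ makes the rounding cheaper and the smoothed objective steeper. We balance the two effects and then run stages with geometrically decreasing $\Delta$, so that the noise level $\theta$ decreases geometrically as well. A geometric noise schedule under a budget that adds inverse noise levels was derived in \cite{Kuru} for private accelerated methods.

\begin{thm}\label{thm:main}
Let Assumption \ref{asmp} hold and put $S=\sigma R/\eps$. There is a quantum algorithm that returns an $\eps$-optimal point with probability at least $2/3$ and makes
\[
\Ot\big(\sqrt d\,S+d^{3/2}\sqrt S+d^2\big)
\]
queries.
\end{thm}

\begin{proof}
Take $p=1/30$ and $\ell=\eps\max\{1,\sqrt{S/d}\}$. By Proposition \ref{prop:round} and Markov's inequality, with probability at least $1-2p$ we obtain an $\ell$-rounding at price $\Ot(d^{3/2}\sqrt S+d^{3/2})/p$. Assume that this happens. With $F$ from \eqref{eq:F}, let
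\[
U(y)=F(y)+\ell\max\{\norm y-1,0\}.
\]
This function is convex and $\Gamma$-Lipschitz for $\Gamma=13GR+\ell$. Its estimator is $X_F$ plus a known vector of norm at most $\ell$. The point $w$ of Proposition \ref{prop:radial} satisfies $0\le U(w)\le\eps/2$.

Set $z_0=0$ and $\Delta_k=2\ell(1-1/2000)^k$. As long as $\Delta_k>\eps/2$, let $z_{k+1}$ be the output of a stage with inputs $z_k$, $\Delta_k$ and $D=5$. The number of stages is $n_0=O(\log(2\ell/\eps))$. We use the smallest $J$ that satisfies \eqref{eq:params} in all stages and has $n_02^{-J}\le p$. Then $J=\Ot(1)$.

We claim that $U(z_k)-U(w)\le\Delta_k$ for all $k$, except with probability $p$. For $k=0$ this follows from $U(0)\le2\ell$. If it holds for $k$, then $U(z_k)\le5\ell/2$, so $\norm{z_k}\le7/2$ and $\norm{z_k-w}\le D$. Proposition \ref{prop:stage} then gives the claim for $k+1$, except with probability $2^{-J}$. The last point $z$ thus has $\varphi(z)\le U(z)\le\eps$, and we return $x_c+Az$.

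On the same event, the iterates of stage $k$ satisfy
\begin{equation}\label{eq:level}
F(y_t)\le U(y_t)\le\eps/2+2\Delta_k\le3\Delta_k .
\end{equation}
By \eqref{eq:selfbound}, we can use Proposition \ref{prop:price} with
\[
\lambda_k=2(H+1)\Big[5R\sigma+\frac\ell r\Big(1+\frac{48H\Delta_k}\eps\Big)\Big]+\ell .
\]
Since $\Delta_k>\eps/2$, the price of stage $k$ is $\Ot(\sqrt d\,\sigma R/\Delta_k+\sqrt d\,\ell/(r\eps))$. We have $\sum_k1/\Delta_k=O(1/\eps)$, so the price of all stages is
\[
\Ot\big(\sqrt d\,S+d^2\ell/\eps\big)=\Ot\big(\sqrt d\,S+d^{3/2}\sqrt S+d^2\big).
\]
Therefore, with probability at least $1-3p=9/10$, the output is $\eps$-optimal and the total price obeys the stated bound. Theorem \ref{thm:sim} completes the proof.
\end{proof}

\begin{rem}[Optimality]
We have $2d^{3/2}\sqrt S\le\sqrt d\,S+d^{5/2}$, which gives \eqref{eq:rate}. For $S\ge d^2$ the bound is $\Ot(\sqrt d\,S)$. An oracle with $\EE\norm{g(x)}^2\le\sigma^2$ satisfies Assumption \ref{asmp} for every $G\ge\sigma$. After rescaling, Theorem \ref{thm:lower} therefore shows that our bound is optimal in this range, up to logarithmic factors.
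\end{rem}

Restarts extend the result to strongly convex objectives, without a polynomial dependence on any condition number.

\begin{cor}\label{cor:sc}
Let $f$ be $\mu$-strongly convex, and let Assumption \ref{asmp} hold with the Lipschitz condition required only on $B(0,60R)$. Then $\Ot(\sqrt d\,\sigma/\sqrt{\mu\eps}+d^{5/2})$ queries suffice to find an $\eps$-optimal point with probability at least $2/3$.
\end{cor}

\begin{proof}
By \eqref{eq:level}, a successful run of the accumulator algorithm above has $\norm{y_t}\le7$. It thus uses the oracle only within distance $50R$ of the origin. Consider the convex $G$-Lipschitz function $\tilde f(x)=\min_{x'\in B(0,60R)}\{f(x')+G\norm{x-x'}\}$, which equals $f$ on the ball and is minimized at $x^*$. Give it the oracle of $f$ in the interior of the ball and an exact oracle elsewhere. Runs on $f$ and on $\tilde f$ coincide while they use the oracle only in the interior, so the preceding analysis applies to $f$.

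For $k=0,1,\dots$, run that algorithm with radius $R_k=2^{-k}R$ and accuracy $\eps_k=\max\{\eps,\mu R_k^2/8\}$, moving the origin to the previous output. Stop after the first run with $\eps_k=\eps$. By strong convexity, each earlier run ends within $R_{k+1}$ of $x^*$. In particular, all runs use the oracle only in $B(0,52R)$. Since $\mu R\le G$, the number $n_1$ of runs is $\Ot(1)$, and we may take $p=1/(30n_1)$. The quantities $\sigma R_k/\eps_k\le\sqrt8\,\sigma/\sqrt{\mu\eps_k}$ sum to $O(\sigma/\sqrt{\mu\eps})$. We add the prices using \eqref{eq:rate} and apply Theorem \ref{thm:sim} once.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that, when $\sigma R/\eps\ge d^2$, a quantum algorithm can minimize a convex function with as many queries as it needs to estimate a single gradient, up to logarithmic factors. The count is governed by the variance of the oracle, and the Lipschitz constant affects only the logarithms.

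Two questions remain. The first is the complexity for $\sigma R/\eps<d^2$, where we have no lower bound that matches the other terms of \eqref{eq:rate}. These terms come from the rounding and its ratio $1/r=O(d^{3/2})$, so a better ratio at the same price would reduce them. The second concerns gates. Our algorithm uses exact centroids and real registers, and the number of steps in a stage is polynomial in $GR/\eps$. We have not shown that the query bound can be achieved with a number of gates that is also polylogarithmic in $G$.

\appendix

\section{Known Results}\label{app:known}

\begin{thm}[{\cite[Theorem 2]{SZ}}]\label{thm:lower}
Let $\eps=O(d^{-1/2})$. Consider convex functions on $\RR^d$ with a minimizer in $B(0,1)$ and oracles with $\EE\norm{g(x)}^2\le1$. A quantum algorithm that finds an $\eps$-optimal point with probability at least $2/3$ makes $\Omega(\sqrt d/\eps)$ queries in the worst case.
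\end{thm}

\begin{thm}[\cite{KLS,BV}]\label{thm:geom}
Let the uniform distribution on a convex body $K\subset\RR^d$ have mean $m_K$ and covariance $\Sigma$. Then
\[
m_K+\Sigma^{1/2}B(0,1)\subseteq K\subseteq m_K+\Sigma^{1/2}B(0,d+1).
\]
Every halfspace that contains a point of $m_K+\Sigma^{1/2}B(0,s)$ contains at least a fraction $1/e-s$ of the volume of $K$.
\end{thm}

\begin{thm}[{\cite[Lemma 1]{LM}}]\label{thm:chi}
If $\zeta\sim N(0,I_d)$ and $s>0$, then $\norm\zeta^2\le d+2\sqrt{ds}+2s\le2d+3s$ with probability at least $1-e^{-s}$.
\end{thm}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:sim}}\label{app:sim}

\begin{proof}
Split each of the $n$ deposits into $q$ equal pieces, by dividing its coefficients by $q$. This changes neither the readings nor the total price. We choose $q$ at the end. For piece $t=1,\dots,nq$, let $X_t$ and $c_t$ be the estimator and the coefficients, and put $\mu_t=\EE X_t$ and $\delta_t=\norm{c_t}/4$. These are functions of the history $h_t$, which consists of the seed and the readings made before piece $t$.

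\medskip\noindent\emph{The run as a state.}
Let $\mathcal H$ be the $L^2$ space of functions of the seed and of one variable $y_k\in\RR^d$ per accumulator. The underlying measure is the law of the seed times Lebesgue measure. Regard $y_k$ as the reading of accumulator $k$, and let $s_{t,k}$ be the content of this accumulator after piece $t$. With $\gamma$ the standard Gaussian density, define the unit vectors
\[
\Psi_t=\prod_k\gamma(y_k-s_{t,k})^{1/2}.
\]
The state $\Psi_0$ does not depend on the oracle, and measuring $\Psi_{nq}$ produces a run of the accumulator algorithm.

To describe piece $t$, take the Fourier transform in the variables of the accumulators that are still unread, and call the dual variables $u_k$. In this representation, $|\Psi_{t-1}|^2$ is the density of $h_t$ times the density of independent $N(0,I_d/4)$ vectors $u_k$. Hence $v=2\sum_kc_{t,k}u_k/\norm{c_t}$ is standard Gaussian given $h_t$. (If $c_t=0$, we take $v=0$, and the estimates below are trivial.) Translations become phases, so
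\begin{equation}\label{eq:phase}
\Psi_t=e^{-2\ii\delta_t\nu}\,\Psi_{t-1},\qquad\nu=\ip v{\mu_t}.
\end{equation}
Let $\Pi_t$ be the indicator that the deposits up to and including the one containing piece $t$ have total price at most $W$, and let $\Pi_0=1$. It is used only in the analysis. It is a function of $h_t$, and
\begin{equation}\label{eq:Pi}
\Pi_t\Pi_{t-1}=\Pi_t,\qquad
\sum_t\Pi_t\,\delta_t(1+\EE\norm{X_t}^2)\le\frac W4,\qquad
\Pi_t\,\delta_t(1+\EE\norm{X_t}^2)\le\frac W{4q}.
\end{equation}

\medskip\noindent\emph{One piece.}
Fix $h_t$ and the $u_k$. Let $\mathcal K$ be the space of the oracle registers together with a register for the index $i$ of the estimator. Let $\mathcal O$ prepare the uniform superposition over $i$ and then apply $O_{x_i}$. Let $Y$ be multiplication by the real number $\ip v{B_ig+a_i}$, where $g$ is the content of the gradient register. The vector $\chi=\mathcal O^\dagger Y\mathcal O|0\rangle$ satisfies
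\[
\langle0|\chi\rangle=\nu,\qquad\norm\chi^2=\EE\ip v{X_t}^2 .
\]
The unitary $\mathcal U_t=\mathcal O^\dagger(1-\ii Y)(1+\ii Y)^{-1}\mathcal O$ uses two queries and maps $|0\rangle+\ii\chi$ to $|0\rangle-\ii\chi$.

On $\mathbb C\oplus\mathcal K$, let $\mathcal R_t$ fix $e=1\oplus\sqrt{\delta_t}\,|0\rangle$ and negate its orthogonal complement. This reflection uses no query. The vector $e'=\delta_t\nu\oplus(-\sqrt{\delta_t}\,\chi)$ is orthogonal to $e$. Therefore $\mathcal T_t=\mathcal R_t(1\oplus\mathcal U_t)$ acts by
\begin{equation}\label{eq:cat}
(1+\ii\delta_t\nu)\oplus\sqrt{\delta_t}\,(|0\rangle+\ii\chi)
\ \longmapsto\ e+\ii e'\ \longmapsto\
e-\ii e'=(1-\ii\delta_t\nu)\oplus\sqrt{\delta_t}\,(|0\rangle+\ii\chi).
\end{equation}

Now let $h_t$ and the $u_k$ vary. Then $\mathcal T_t$ is a unitary on $\mathcal H\oplus\mathcal L_t$, where $\mathcal L_t$ is a copy of $\mathcal H\otimes\mathcal K$, and it commutes with $\Pi_t$. Define the catalyst
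\[
\Xi_t=\Pi_t\Psi_{t-1}\,\frac{\sqrt{\delta_t}\,(|0\rangle+\ii\chi)}{1+\ii\delta_t\nu}\in\mathcal L_t .
\]
Since $\nu$ is real, $\norm{|0\rangle+\ii\chi}^2=1+\norm\chi^2$, and the average of this over $v$ is $1+\EE\norm{X_t}^2$. By \eqref{eq:Pi},
\begin{equation}\label{eq:catnorm}
\sum_t\norm{\Xi_t}^2\le W/4 .
\end{equation}
For real $a$, we have $|(1-\ii a)/(1+\ii a)-e^{-2\ii a}|\le2|a-\arctan a|\le a^2$. The average of $\nu^4$ over $v$ is $3\norm{\mu_t}^4$, and \eqref{eq:Pi} gives $\Pi_t\delta_t^2\norm{\mu_t}^2\le(W/4q)^2$. Thus \eqref{eq:phase} and \eqref{eq:cat} yield
\begin{equation}\label{eq:onestep}
\big\|\Pi_t\mathcal T_t(\Pi_{t-1}\Psi_{t-1}\oplus\Xi_t)-\Pi_t\Psi_t\oplus\Xi_t\big\|\le W^2/q^2 .
\end{equation}

\medskip\noindent\emph{The quantum algorithm.}
Let $N=\lceil100W\rceil$. The state space is the direct sum of $N$ copies of $\mathcal H$, called slots, and of all the spaces $\mathcal L_t$. Initially each slot holds $\Psi_0/\sqrt N$ and each $\mathcal L_t$ holds zero. In round $s=1,\dots,N$, we apply $\mathcal T_1,\dots,\mathcal T_{nq}$ in this order, with $\mathcal T_t$ acting on slot $s$ and $\mathcal L_t$. At the end we measure. If the outcome lies in a slot, we return the output determined by the observed seed and readings.

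Each $\mathcal U_t$ acts only on $\mathcal L_t$, so all of them can be applied together at the start of a round. Their direct sum takes two queries, because the query point is a function of $t$, $h_t$ and $i$. On the slots we omit the phase between the two queries, and they cancel. The algorithm makes $2N=O(W)$ queries.

For the analysis, consider the modified process in which $\mathcal T_t$ is replaced by the contraction $\Pi_t\mathcal T_t$. We have $\Pi_t\mathcal T_t(\Pi_{t-1}a\oplus\Pi_tb)=\Pi_t\mathcal T_t(a\oplus b)$ for all $a,b$. By induction, the modified content of $\mathcal L_t$ is always $\Pi_t$ times the true one, and the same holds for the current slot after piece $t$. In particular, the final slots of the modified process are $\Pi_{nq}$ times the true final slots.

Suppose the modified process were started with $\Xi_t/\sqrt N$ in each $\mathcal L_t$. By \eqref{eq:onestep}, it would end within distance $\sqrt N\,nW^2/q$ of the vector with $\Pi_{nq}\Psi_{nq}/\sqrt N$ in every slot and $\Xi_t/\sqrt N$ in every $\mathcal L_t$. We choose $q$ so that this distance is at most $1/20$. By \eqref{eq:catnorm}, starting with zero instead changes the result by at most $\sqrt{W/4N}\le1/20$.

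Finally, project onto the outcomes in slots whose output is in $\mathcal G$. By hypothesis, the projection of the vector just described has norm at least $\sqrt{9/10}$. The quantum algorithm therefore succeeds with probability at least $(\sqrt{9/10}-1/10)^2>2/3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stage}}\label{app:stage}

Let $\tau=8\theta dJ=8c_0\Delta/J^4$, and let $\mathcal D_j$ be the set of intervals of depth $j$. The main step is the following lemma.

\begin{lem}\label{lem:energy}
With probability at least $1-2^{-J}$, we have $\norm{\xi_I}^2\le\tau$ for all $I$, and
\begin{equation}\label{eq:second}
U(y_t)+\frac14\sum_{I\in\mathcal A}\norm{p_I^t}^2\le U(z)+5c_0\Delta+\frac{\theta d}2|\mathcal A|
\end{equation}
holds both for $\mathcal A=\emptyset$ and $1\le t\le T$, and for $t=T$ and $\mathcal A\in\{\mathcal D_0,\dots,\mathcal D_J\}$.
\end{lem}

\begin{proof}
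Convexity gives $U(y_t)-U(y_{t-1})\le\alpha\ip{\nabla U(y_t)}{V_t}$. In the same step, $\frac12\sum_I\norm{p_I}^2$ changes by $-\alpha\ip{\nabla U(y_t)}{V_t}+\frac12(J+1)\alpha^2\norm{\nabla U(y_t)}^2$. By \eqref{eq:params}, both $\frac12T(J+1)\alpha^2\Gamma^2$ and $\Gamma\rho$ are at most $c_0\Delta$. Summing over the steps and using $U(y_0)\le U(z)+\Gamma\rho$, we get
\begin{equation}\label{eq:energy}
U(y_t)\le U(z)+2c_0\Delta+\frac12\sum_I\big(\norm{\xi_I}^2-\norm{p_I^t}^2\big).
\end{equation}

By Theorem \ref{thm:chi} with $s=2J$, each bound $\norm{\xi_I}^2\le\tau$ fails with probability at most $e^{-2J}$. When all of them hold, $\norm{p_I^t}\le\sqrt\Delta+\alpha T\Gamma$, and so
\begin{equation}\label{eq:range}
\norm{y_t-z}\le\rho+\alpha T(J+1)(\sqrt\Delta+\alpha T\Gamma)=\rho+(J+1)D\Lambda\le T\rho .
\end{equation}

The map $(y_0,\xi)\mapsto(y_t,p^t)$ is a composition of shears, so it preserves Lebesgue measure by Fubini's theorem. Let $\pi$ be the density of $(y_0,\xi)$. Let $\pi_{\mathcal A}$ be the product density under which the position is uniform in $B(z,T\rho)$, the momenta in $\mathcal A$ are $N(0,2\theta I_d)$, and the other momenta are $N(0,\theta I_d)$. A change of variables gives
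\[
\EE\,\frac{\pi_{\mathcal A}(y_t,p^t)}{\pi(y_0,\xi)}\le\int\pi_{\mathcal A}=1 .
\]
Hence the ratio exceeds $e^{2J}$ with probability at most $e^{-2J}$. If it does not, and \eqref{eq:range} holds, taking logarithms gives
\[
\frac12\sum_I\big(\norm{\xi_I}^2-\norm{p_I^t}^2\big)+\frac14\sum_{I\in\mathcal A}\norm{p_I^t}^2
\le\theta\Big(2J+d\log T+\frac{d\log2}2|\mathcal A|\Big)
\le3c_0\Delta+\frac{\theta d}2|\mathcal A| .
\]
Together with \eqref{eq:energy}, this is \eqref{eq:second}. We have excluded at most $4T$ events, and $4Te^{-2J}\le2^{-J}$ because \eqref{eq:params} forces $J\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stage}]
We work on the event of Lemma \ref{lem:energy}. The case $\mathcal A=\emptyset$ proves the first claim, and also shows that
\[
E:=U(z)-U(y_T)+5c_0\Delta\ge0 .
\]
Recall $P_I$ and $Q_I$ from the proof of Proposition \ref{prop:price}. Since $P_I=\xi_I-p_I^T$, the case $\mathcal A=\mathcal D_j$ gives
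\begin{equation}\label{eq:aj}
a_j^2:=2^{-j}\sum_{I\in\mathcal D_j}\norm{P_I}^2\le8\cdot2^{-j}E+4\theta d+2\tau\le8\cdot2^{-j}E+3\tau .
\end{equation}
Let $M_t=\alpha\sum_{s\ge t}\nabla U(y_s)$. Then $\norm{M_1}=a_0$, and $M_t=M_1-\sum_{I\ni t}Q_I$ by \eqref{eq:tree}. For a fixed depth $j$, the vector $Q_I$ with $t\in I\in\mathcal D_j$ has root mean square at most $a_j$ over $t$. By \eqref{eq:tree} and the triangle inequality, the root mean squares of $M_t$ and $V_t$ are at most
\[
\sum_{j=0}^Ja_j\qquad\text{and}\qquad(J+1)\sqrt\tau+\sum_{j=1}^Jj\,a_j ,
\]
respectively. By \eqref{eq:aj} and $\sum_{j\ge1}j2^{-j/2}<8.3$, both are at most $25\sqrt E+4J^2\sqrt\tau$.

Substituting $y_t=y_0+\alpha\sum_{s\le t}V_s$ and exchanging the sums, we obtain
\[
\alpha\sum_{t=1}^T\ip{\nabla U(y_t)}{y_t-w}=\ip{M_1}{y_0-w}+\alpha\sum_{t=1}^T\ip{M_t}{V_t}.
\]
We divide by $\alpha T=D/\sqrt\Delta$, and use convexity, $\norm{y_0-w}\le2D$ and the Cauchy--Schwarz inequality:
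\begin{align*}
\frac1T\sum_{t=1}^TU(y_t)-U(w)
&\le2\sqrt\Delta\,a_0+\big(25\sqrt E+4J^2\sqrt\tau\big)^2\\
&\le\Delta/8+8a_0^2+1250E+32J^4\tau\\
&\le\Delta/8+1400E+56J^4\tau\\
&\le\Delta/4+1400\,\big(U(z)-U(y_T)\big).
\end{align*}
The last line uses $(7000+448)c_0\le1/8$. Adding $1400\,(U(y_T)-U(w))$ to both sides and using convexity again,
\[
1401\,\big(U(z^+)-U(w)\big)\le\Delta/4+1400\,\big(U(z)-U(w)\big)\le1400.25\,\Delta .
\]
This proves the second claim, since $0.75/1401>1/2000$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:round}}\label{app:round}

\begin{proof}
Put $\beta=\ell/5$, $\hat G=G+\beta\sqrt d/R$ and $\delta=\beta/\hat G\le R$. Define
\[
n=\Big\lceil4d\log\frac{4R}\delta\Big\rceil,\qquad
m=\Big\lceil11\log\frac{2n}p\Big\rceil,\qquad
L=\sqrt{2\log\frac{4(d+2)n(m+1)}p}.
\]
The algorithm uses at most $n(m+1)$ estimates $\hat g=\nabla f(x)+b\zeta$ from Lemma \ref{lem:gauss}, with $b=\beta/(4RL)$ and $x\in B(0,2R)$. This gives the stated expected price.

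For each estimate, consider the components of $\zeta$ along the $d$ axes, along $x-x^*$ and, in the second run, along $x-\hat x$. With probability at least $1-p/2$, all of them are at most $L$ in absolute value. Then every estimate satisfies
\begin{equation}\label{eq:noise}
\norm{\hat g}\le\hat G,\qquad|\ip{\hat g-\nabla f(x)}{x-x^*}|\le\beta,\qquad|\ip{\hat g-\nabla f(x)}{x-\hat x}|\le\beta,
\end{equation}
where the last bound concerns the second run only. We argue on this event. Both runs start from $K=B(0,2R)$. By the choice of $n$, after $n$ cuts that each remove at least a quarter of the volume, $K$ contains no ball of radius $\delta$.

\medskip\noindent\emph{First run.}
For $t=1,\dots,n$, obtain $\hat g_t$ at the centroid $x_t$ of $K$, and intersect $K$ with $\{y:\ip{\hat g_t}{y-x_t}\le0\}$. Almost surely $\hat g_t\ne0$, so each cut removes at least a quarter of the volume by Theorem \ref{thm:geom}. For every $y\in B(0,R)$, some cut therefore removes a point of $B(y,\delta)$, which gives $\min_t\ip{\hat g_t}{x_t-y}\le\hat G\delta=\beta$.

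We now form an accuracy certificate as in \cite{NOR}. Choose a probability vector $\omega$ that minimizes $\max_{y\in B(0,R)}\sum_t\omega_t\ip{\hat g_t}{x_t-y}$. By the minimax theorem, the minimum is at most $\beta$. The point $\hat x=\sum_t\omega_tx_t$ lies in $B(0,2R)$, and \eqref{eq:noise} gives
\[
f(\hat x)-f^*\le\sum_t\omega_t\ip{\nabla f(x_t)}{x_t-x^*}\le2\beta .
\]

\medskip\noindent\emph{Second run.}
Let $m_K$ and $\Sigma$ be the centroid and the covariance of the current body, and put $x_c=(m_K+\hat x)/2$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and obtain $\hat g$ at
\[
x=x_c+\Sigma^{1/2}v/20 .
\]
If $\ip{\hat g}{x-\hat x}>2\beta$, intersect $K$ with $\{y:\ip{\hat g}{y-x}\le2\beta\}$. Otherwise we say that $v$ passes. The run ends after $m$ consecutive passes, and it is abandoned after $n$ cuts.

Every cut keeps $\hat x$, since $\ip{\hat g}{\hat x-x}<0$. The point $2x-\hat x=m_K+\Sigma^{1/2}v/10$ lies in $K$ before the cut, and so does the midpoint $x$. The cut removes $2x-\hat x$, so by Theorem \ref{thm:geom} it removes at least a fraction $1/e-1/10>1/4$ of the volume. It keeps $B(x^*,\delta)$, because every $y$ in this ball satisfies
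\[
\ip{\hat g}{y-x}\le\ip{\nabla f(x)}{x^*-x}+\beta+\hat G\delta\le2\beta .
\]
Hence there are fewer than $n$ cuts, and the run ends with $m$ passes.

If $v$ passes, then $f(x)\le f(\hat x)+\ip{\nabla f(x)}{x-\hat x}\le f^*+5\beta$. In other words, $v$ lies in the closed convex set
\[
C=\{v:\ f(x_c+\Sigma^{1/2}v/20)\le f^*+\ell\}.
\]
Suppose that $C$ does not contain $B(0,1/(2\sqrt d))$. By separation, there is a unit vector $u$ with $\ip uv<1/(2\sqrt d)$ for all $v\in C$. For a random $v$, the variable $Z=d\ip uv^2$ has $\EE Z=1$ and $\EE Z^2\le3$. The Paley--Zygmund inequality gives $\Pr(Z\ge1/4)\ge3/16$, and by symmetry $\Pr(v\notin C)\ge3/32$. We may draw all $m$ vectors for a body at the moment when that body is formed. Without conditioning on \eqref{eq:noise}, the probability that some body has such a set $C$ and all its $m$ vectors in $C$ is at most $n(29/32)^m\le p/2$. Thus, with probability at least $1-p$ overall, the final body satisfies
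\begin{equation}\label{eq:inner}
f(x_c+a)\le f^*+\ell\qquad\text{whenever }\norm{\Sigma^{-1/2}a}\le\frac1{40\sqrt d}.
\end{equation}

\medskip\noindent\emph{The output.}
We return $x_c\in B(0,2R)$ and $A=\sqrt{18}\,(d^{-2}\Sigma^{-1}+R^{-2}I_d)^{-1/2}$. For every $a\in\RR^d$,
\begin{equation}\label{eq:A}
18\,\norm{A^{-1}a}^2=d^{-2}\norm{\Sigma^{-1/2}a}^2+R^{-2}\norm a^2 .
\end{equation}
Both $x^*$ and $\hat x$ lie in $K$, so Theorem \ref{thm:geom} gives $\norm{\Sigma^{-1/2}(x^*-x_c)}\le\frac32(d+1)\le3d$. Also $\norm{x^*-x_c}\le3R$. By \eqref{eq:A}, $\norm{A^{-1}(x^*-x_c)}\le1$. Taking $a=Ay$ in \eqref{eq:A} gives $\norm{Ay}\le5R\norm y$ and $\norm{\Sigma^{-1/2}Ay}\le5d\norm y$. Since $5dr=1/(40\sqrt d)$, the last requirement of Definition \ref{def:round} follows from \eqref{eq:inner}.
\end{proof}

\end{document}
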